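\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lm}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\be}{\mathbf{e}}

\title{Least-squares prediction of Gaussian processes on the same realisation:
the $(\log n)^2$ threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An autoregression of order $K_n$ is fitted by least squares to $X_1,\ldots,X_n$ and used to
forecast $X_{n+1}$. We ask which orders make this forecast approach the Wiener--Kolmogorov
predictor for every centred nondeterministic stationary Gaussian process. Among the sequences with
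$K_n=O(n^{1-\delta})$ for some $\delta>0$, this happens, in $L^2$ or in probability, if and only if
$K_n\to\infty$ and $K_n=O((\log n)^2)$. For the processes whose log-spectral density is in $L^p$,
the exponent $2$ becomes $p+1$. Sufficiency follows from a nonasymptotic risk bound which needs no
decay of the covariances. For each sequence in this range that exceeds the threshold, we construct
a process whose forecast error tends to infinity in probability along a subsequence. Its spectral
density is continuous and vanishes at a single frequency. The divergence persists when AIC or BIC
selects the order in $\{1,\ldots,K_n\}$.
\end{abstract}

\section{Introduction}

Let $(X_t)_{t\in\mathbb Z}$ be a centred stationary process, observed at times $1,\ldots,n$. When no
model is available, the standard way to forecast $X_{n+1}$ is to fit an autoregression whose order
$K_n$ grows with $n$. With known covariances this method always works, because the projection onto
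the last $K_n$ values approaches the projection onto the whole past. In practice the coefficients
are estimated on the very series to be forecast. One then wants a relation between $K_n$ and $n$
under which the convergence survives.

The available answers assume a good deal about the process. \citet{berk}, \citet{bhansali} and
\citet{lewis} work with short memory and $K_n^3=o(n)$. For prediction on the same realisation,
\citet{ing03} obtain the mean-squared error under short memory when $K_n^{2+\delta}=O(n)$, and
\citet{ing05} prove that AIC is efficient in that setting. \citet{godet} treats Gaussian processes
with long memory parameter $d\in(0,1/2)$, under the condition $K_n^4=o(n^{1-2d-\delta})$. She assumes
regularly varying covariances, power bounds on the autoregressive and moving average coefficients,
and a spectral density bounded away from zero. Other work on long memory concerns fractional and
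noninvertible processes \citep{poskitt}, parametric FARIMA forecasts \citep{chan} and inverse
covariance matrices \citep{icg}. For arbitrary ergodic Gaussian processes, consistency is known for
mixtures of predictors and in the Ces\`aro sense \citep{gl,biau}. This does not describe the
least-squares forecast at a given date.

Godet's condition involves the unknown $d$, and its exponent vanishes as $d\to1/2$. It is therefore
not clear that any one choice of $K_n$ serves all processes. We show that such choices exist, and we
find all those with $K_n=O(n^{1-\delta})$ for some $\delta>0$. In this range, the forecast is
consistent for every centred nondeterministic stationary Gaussian process if and only if
\[
K_n\to\infty\qquad\text{and}\qquad K_n=O\big((\log n)^2\big).
\]
The positive half allows memory of any strength, and even a singular spectral component. The
negative half rules out every order $\lfloor n^\gamma\rfloor$ with $0<\gamma<1$.

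Section \ref{s:mom} contains the moment bounds, including an inequality for the endpoint of a
stationary Gaussian sample. Section \ref{s:mse} bounds the prediction error. Section \ref{s:div}
constructs the processes on which the forecast diverges, and ends with the characterisation
(Theorem \ref{th3}). Some estimates are deferred to the appendix.

\paragraph{The theoretical predictors}
We write the spectral measure as $\dd\mu=f\,\dd\lambda/2\pi+\dd\mu_s$ with $\mu_s$ singular, and call
$f$ the spectral density. An integral with no measure shown is over $(-\pi,\pi]$ with respect to
$\dd\lambda/2\pi$, and a polynomial inside it is evaluated at $e^{\ii\lambda}$. The
Wiener--Kolmogorov predictor $\widetilde X_{n+1}$ is the projection of $X_{n+1}$ onto the closed span
of $(X_t)_{t\le n}$. By the Szeg\H o--Kolmogorov formula, its error variance is
$\sigma^2=\exp\int\log f$. The error variance $\sigma_k^2$ of the projection onto the last $k$ values
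decreases to $\sigma^2$.

\paragraph{The estimated predictor}
Let $1\le k\le K_n\le n/2$, $N=n-K_n$ and $\bX_j(k)=(X_j,\ldots,X_{j-k+1})'$. We use ordinary least
squares, as in \citet{ing03}:
\[
\widehat\Sigma_n(k)=\frac1N\sum_{j=K_n}^{n-1}\bX_j(k)\bX_j'(k),\qquad
\widehat X_{n+1}(k)=\bX_n'(k)\,\widehat\Sigma_n^{-1}(k)\,\frac1N\sum_{j=K_n}^{n-1}\bX_j(k)X_{j+1}.
\]
Let $\widehat\sigma_n^2(k)$ be the mean squared residual of this regression. Given $c_n\ge0$, the
selected order $\widehat k_n$ minimises $\log\widehat\sigma_n^2(k)+kc_n/n$ over $1\le k\le K_n$. AIC
has $c_n=2$ and BIC has $c_n=\log n$.

In the proofs we shift time by $K_n$ and identify a polynomial with its vector of coefficients. With
$B$ the backward shift, the forecast error is then $\widehat A(B)X_{N+1}$, where
\begin{equation}\label{ls}
\widehat A\ \text{ minimises }\ \frac1N\sum_{t=1}^N\big(A(B)X_t\big)^2\ \text{ over real $A$ with }
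A(0)=1,\ \deg A\le k .
\end{equation}
The letters $c,C$ stand for positive absolute constants. The symbols $O$ and $o$ may depend on any
parameter that is held fixed. The Euclidean and operator norms are denoted by $\|\cdot\|$, and $L^q$
norms by $\|\cdot\|_q$. We put $D_N(\lambda)=N^{-1}\sum_{t=1}^Ne^{\ii t\lambda}$ and
$\Po_r(\lambda)=(1-r^2)/|1-re^{\ii\lambda}|^2$. We freely use the equivalence of the $L^q$ norms,
$1\le q<\infty$, on Gaussian polynomials of degree at most two \citep[Chapter 5]{janson}.

We shall refer to three assumptions.
\begin{itemize}
\item[H.1] The process is centred, stationary, Gaussian and nondeterministic, that is, $\sigma^2>0$.
\item[H.2($p$)] $\log f\in L^p$, where $1\le p<\infty$.
\item[H.3] $f$ is bounded below by a positive constant.
\end{itemize}
Assumption H.1 already contains H.2(1). It also gives the observations a joint density, so
$\widehat\Sigma_n(k)$ is almost surely invertible. Stationary Gaussian FARIMA processes, invertible or
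not, satisfy H.2($p$) for all $p$. The processes of \citet{godet} satisfy H.1 and H.3.

\section{Moment bounds}\label{s:mom}

In this section and the next, we assume H.1 and normalise $\E X_t^2=1$. For a given $k$ we realise
the process as
\[
X=Y+Z,
\]
with $Y$ and $Z$ independent, stationary and Gaussian. Here $Y$ has spectral measure
$(f\wedge k)\,\dd\lambda/2\pi$, and $Z$ has the rest of $\mu$, denoted by $\mu_Z$. Put
$s_k^2=\exp\int\log(f\wedge k)$, which increases to $\sigma^2$. Let $\kappa_k\ge1$ be the least
constant such that
\begin{equation}\label{kappa}
\|A\|^2\le\kappa_k\int|A|^2(f\wedge k)\qquad\text{for all real $A$ with }\deg A\le k .
\end{equation}
Under H.3, $\kappa_k$ is bounded. For $p=1$, the first lemma is a form of the classical growth bound
for orthogonal polynomials on the circle \citep{geronimus}.

\begin{lm}\label{l:kappa}
Under H.1 and H.2($p$), $\log\kappa_k=o(k^{1/(p+1)})$.
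\end{lm}

\begin{proof}
Let $u=-\log(f\wedge1)\in L^p$ and $0<r<1$. Subharmonicity and Jensen's inequality give
\[
\log|A(re^{\ii\theta})|^2\le(\Po_r*\log|A|^2)(\theta)
\le\log\Big(\frac2{1-r}\int|A|^2(f\wedge1)\Big)+(\Po_r*u)(\theta).
\]
Since $r^{2k}\|A\|^2\le\max_\theta|A(re^{\ii\theta})|^2$, we obtain
\[
\log\kappa_k\le\log\frac2{1-r}+2k\log\frac1r+\|\Po_r*u\|_\infty .
\]
Every $h\in L^p$ satisfies $\|\Po_r*h\|_\infty\le(2/(1-r))^{1/p}\|h\|_p$. Splitting $u$ into a bounded
function and a function of small norm shows that $\|\Po_r*u\|_\infty=o((1-r)^{-1/p})$. With
$1-r=\eta k^{-p/(p+1)}$ we get $\limsup k^{-1/(p+1)}\log\kappa_k\le2\eta$, for every $\eta>0$.
\end{proof}

The next lemma uses a covering argument, as do the inverse moment bounds of \citet{ing03}.

\begin{lm}\label{l:inv}
If $N\ge C$ and $\kappa_kk^3\log N\le N$, then $\E\|\widehat\Sigma_n^{-1}(k)\|^8\le C\kappa_k^8$.
\end{lm}

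\begin{proof}
Write $\widehat\Sigma=\widehat\Sigma_n(k)$, and let $\widehat\Sigma_Y$ be the same matrix computed from
$Y$. Fix a unit vector $u\in\mathbb R^k$. Filtering $Y$ by $u$ gives a process with variance at least
$1/\kappa_k$ and spectral density at most $k^2$. Hence $u'\widehat\Sigma_Yu$ has the law of
$\sum\lambda_ig_i^2$, with independent standard normal $g_i$, where
\[
\sum\lambda_i\ge\frac1{\kappa_k},\qquad
d:=\frac{\sum\lambda_i}{\max\lambda_i}\ge\frac N{\kappa_kk^2}\ge k\log N .
\]
By concavity of the logarithm, $\E e^{-t\sum\lambda_ig_i^2}\le(1+2t\max\lambda_i)^{-d/2}$. Take
$1+2t\max\lambda_i=1/y$ with $y\le1/e$. Adding the independent process $Z$ cannot increase the
probability of a symmetric convex set \citep{anderson}. So
\[
\PP(u'\widehat\Sigma u\le y/\kappa_k)\le\PP(u'\widehat\Sigma_Yu\le y/\kappa_k)\le(ey)^{(k\log N)/2}.
\]
Let $x\le e^{-8}$. The unit sphere has a net of mesh $x/\sqrt{k\kappa_k}$ with at most $(N/x)^k$
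points. If $\lambda_{\min}(\widehat\Sigma)\le x/\kappa_k$ and
$\operatorname{trace}\widehat\Sigma\le k/x$, then $u'\widehat\Sigma u\le4x/\kappa_k$ at some point of
the net. Therefore
\[
\PP\big(\lambda_{\min}(\widehat\Sigma)\le x/\kappa_k\big)
\le Cx^9+(N/x)^k(4ex)^{(k\log N)/2}\le Cx^9+x^{k((\log N)/8-1)}.
\]
For $N\ge C$ this is at most $Cx^9$, and the lemma follows by integration.
\end{proof}

Least squares controls an average over the sample, whereas the forecast is made at its endpoint. The
following inequality passes from one to the other, whatever the spectrum. Its proof uses a linear
recurrence with a well chosen step. This device is familiar for sparse exponential sums; see for
example \citet{ckps}.

\begin{lm}\label{l:end}
Let $(W_t)$ be a centred stationary Gaussian sequence, either real or circular complex. Let $N\ge5$
and $\xi=N^{-1}\sum_{t=1}^N|W_t|^2$. For every $s\ge0$,
\[
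\E\frac{|W_{N+1}|^2}{(1+s\xi)^2}\le C\,\E\frac{\xi}{(1+s\xi)^2}.
\]
\end{lm}

\begin{proof}
For $1\le t\le N+1$, write $W_t=\sum_{i=1}^{N+1}w_{t,i}g_i$ with independent standard real,
respectively complex, Gaussian variables $g_i$. After a rotation we have $\xi=\sum\lambda_i|g_i|^2$,
where $\lambda_i=N^{-1}\sum_{t\le N}|w_{t,i}|^2$ is nonincreasing in $i$. Put $\phi(x)=(1+sx)^{-2}$,
$\gamma=\E\phi(\xi)$ and $\gamma_i=\E|g_i|^2\phi(\xi)$. By sign symmetry, the claim reads
\[
\sum_i|w_{N+1,i}|^2\gamma_i\le C\sum_i\lambda_i\gamma_i .
\]
As $\phi$ is nonincreasing, exchanging $g_i$ and $g_{i+1}$ shows that $\gamma_i\le\gamma_{i+1}$.
Gaussian integration by parts gives $0\le\gamma-\gamma_i\le2\lambda_i\E|g_i|^2|\phi'(\xi)|$. Hence
$\sum_i(\gamma-\gamma_i)\le2\E\xi|\phi'(\xi)|\le4\gamma$, so $\gamma_5\ge\gamma/5$ and
$\gamma_{i\wedge5}\le\gamma_i\le5\gamma_{i\wedge5}$. By summation by parts, it suffices to prove for
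each $0\le r\le4$ that
\begin{equation}\label{tail}
\E|R_{N+1}|^2\le C\eta,\qquad\text{where }R_t=\sum_{i>r}w_{t,i}g_i,\quad
\eta=\sum_{i>r}\lambda_i=\frac1N\sum_{t=1}^N\E|R_t|^2 .
\end{equation}

Averaging over $1\le h\le N/5$, we find an integer $h$ with $\sum_{j=1}^5\E|R_{N+1-jh}|^2\le50\eta$.
The $r+1$ variables $W_t-R_t$, for $t=N+1-jh$ and $1\le j\le r+1$, are linearly dependent. So there is
a polynomial $P$ with $\deg P\le r$, $\|P\|=1$ and $\E|P(B^h)W_t|^2\le50\eta$ at $t=N+1-h$. By
stationarity this holds for all $t$.

Both $\|P\|$ and this variance depend only on the modulus of $P$ on the unit circle. Reflecting
zeros, we may thus assume that $P(z)=P(0)\prod_{j\le r}(1-\zeta_jz)$ with $|\zeta_j|\le1$. Then
$|P(0)|\ge2^{-r}$. Projecting $P(B^h)W_{N+1}$ onto the span of $(g_i)_{i>r}$ gives
$\E|P(B^h)R_{N+1}|^2\le50\eta$. By the choice of $h$, we conclude that
$2^{-r}\|R_{N+1}\|_2\le2\sqrt{50\eta}$, which is \eqref{tail}.
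\end{proof}

\section{A bound on the mean-squared prediction error}\label{s:mse}

\begin{thm}\label{th1}
Assume H.1 and $\E X_t^2=1$. Let $1\le k\le K_n$ and
$\Delta=(\kappa_k^3k^4N^{-1}\log N)^{1/2}$. There is an absolute constant $C$ such that, if $N\ge C$
and $\Delta\le1$,
\[
\E\big(\widehat X_{n+1}(k)-\widetilde X_{n+1}\big)^2
=\E\big(X_{n+1}-\widehat X_{n+1}(k)\big)^2-\sigma^2\le C\big(\sigma_k^2-s_k^2+\Delta\big).
\]
\end{thm}

\paragraph{Remark}
Under H.1 the sample covariances may converge arbitrarily slowly, or to a random limit. We therefore
compare the sample covariance matrix with a simpler random matrix, and not with its mean.

\begin{proof}
The equality holds because the innovation is independent of the past. We prove the inequality in
three steps.

\paragraph{First step: cutting the spectrum}
Let $\ell=\lceil(kN/\log N)^{1/2}\rceil$. With distances taken on the circle, define
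\[
\Xi(b)=\int_{|\lambda-b|\le\pi/\ell}\frac{\dd\mu_Z(\lambda)}{1+N|\lambda-b|}.
\]
For $1\le j\le\ell$, choose $b_j\in((j-1)\pi/\ell,j\pi/\ell)$, not an atom of $\mu_Z$, at which $\Xi$
does not exceed its mean over that interval. Then $\sum_j\Xi(b_j)\le C\ell N^{-1}\log N$.

The points $\pm b_j$ cut the circle into arcs $I$ of length at most $2\pi/\ell$, with midpoints
$\theta_I$. Let $\lambda$ and $\lambda'$ lie in different arcs. If $|\lambda-\lambda'|>\pi/\ell$, then
$|D_N(\lambda-\lambda')|\le\ell/N$. Otherwise a cut point $b$ lies between them, and
$|D_N(\lambda-\lambda')|^2\le C(1+N|\lambda-b|)^{-1}(1+N|\lambda'-b|)^{-1}$. Consequently
\begin{equation}\label{cross}
\sum_{I\ne I'}\int_I\int_{I'}|D_N(\lambda-\lambda')|^2\,\dd\mu_Z(\lambda')\,\dd\mu_Z(\lambda)
\le\frac{\ell^2}{N^2}+C\sum_j\Xi(b_j)^2\le C\frac{k\log N}N .
\end{equation}
Write $Z=\sum_IW^I$, where $W^I$ is the part of the spectral representation of $Z$ carried by $I$.
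For the two arcs centred at $0$ and $\pi$, $W^I$ is real. The other $W^I$ are circular complex, and
$W^{-I}=\overline{W^I}$. Distinct classes $\{I,-I\}$ give independent processes.

\paragraph{Second step: an auxiliary filter}
Let $\xi_I=N^{-1}\sum_{t=1}^N|W_t^I|^2$. For $0\le i,j\le k$, put
\[
G_{ij}=\frac1N\sum_{t=1}^NX_{t-i}X_{t-j},\qquad
G^\circ_{ij}=\E Y_iY_j+\sum_I\xi_Ie^{\ii(j-i)\theta_I}.
\]
The filter $\widehat A$ minimises $A'GA$. Let $A^\circ$ minimise, over the same polynomials,
\[
A'G^\circ A=\int|A|^2(f\wedge k)+\sum_I\xi_I|A(e^{-\ii\theta_I})|^2 .
\]
Expand $G_{ij}$ using $X=Y+\sum W^I$. The terms that involve $Y$ have total mean $\E Y_iY_j$ and
variance at most $Ck/N$, because $f\wedge k\le k$ and $\int|D_N|^2=1/N$. The terms
$W^I_{t-i}\overline{W^{I'}_{t-j}}$ with $I\ne I'$ are centred. By Isserlis' formula, their total
contribution has variance at most twice the left side of \eqref{cross}. For $I=I'$ we use
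\[
\|W^I_{t-j}-e^{-\ii j\theta_I}W^I_t\|_4\le C(k/\ell)\,\mu_Z(I)^{1/2}.
\]
Altogether $\|G_{ij}-G^\circ_{ij}\|_2\le C(kN^{-1}\log N)^{1/2}$, and hence
\begin{equation}\label{GG}
\big(\E\|G-G^\circ\|^8\big)^{1/8}\le C(k^3N^{-1}\log N)^{1/2}.
\end{equation}
By \eqref{kappa}, $\|A^\circ\|^2\le\kappa_kG^\circ_{00}$, and $\|G^\circ_{00}\|_4\le C$. Subtracting
the two systems of normal equations gives
\[
\|\widehat A-A^\circ\|\le\|\widehat\Sigma_n^{-1}(k)\|\,\|G-G^\circ\|\,\|A^\circ\| .
\]
H\"older's inequality, Lemma \ref{l:inv} and \eqref{GG} now yield
$\|(\widehat A-A^\circ)(B)X_{N+1}\|_2\le C\Delta$. Moreover, for $0\le j\le k$, the Gaussian variable
$Z_{N+1-j}-\sum_Ie^{-\ii j\theta_I}W^I_{N+1}$ has standard deviation at most $\pi k/\ell$. It follows
that
\begin{equation}\label{V}
\|\widehat A(B)X_{N+1}-V\|_2\le C\Delta,\qquad
V:=A^\circ(B)Y_{N+1}+\sum_IA^\circ(e^{-\ii\theta_I})W^I_{N+1}.
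\end{equation}

\paragraph{Third step: the variance of $V$}
The filter $A^\circ$ is a function of the $\xi_I$. It is independent of $Y$, and it is unchanged when
one pair $(W^I,W^{-I})$ changes sign. The cross terms between classes therefore vanish, and
\[
\E V^2\le\E\int|A^\circ|^2(f\wedge k)+2\sum_I\E|A^\circ(e^{-\ii\theta_I})|^2|W^I_{N+1}|^2 .
\]
Fix $I$ and condition on the other classes. In suitable affine coordinates $x\in\mathbb R^k$, the
form $A'G^\circ A$ equals a constant plus $\|x\|^2+\iota\xi_I\|v+Mx\|^2$. Here $v+Mx\in\mathbb R^2$
represents $A(e^{-\ii\theta_I})$, and $\iota\in\{1,2\}$ is the size of the class. At the minimum,
$v+Mx=(\Id+\iota\xi_IMM')^{-1}v$. Diagonalising $MM'$, we get
\[
|A^\circ(e^{-\ii\theta_I})|^2=\frac{v_1^2}{(1+t_1\xi_I)^2}+\frac{v_2^2}{(1+t_2\xi_I)^2},
\]
where $v_1,v_2$ and $t_1,t_2\ge0$ are independent of $W^I$. Lemma \ref{l:end} applies to each term,
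so
\begin{equation}\label{EV}
\E V^2\le\E\int|A^\circ|^2(f\wedge k)+C\,\E\sum_I\xi_I|A^\circ(e^{-\ii\theta_I})|^2 .
\end{equation}
Let $A_*$ be the theoretical prediction error filter of order $k$. By \eqref{kappa},
$\|A_*\|^2\le\kappa_k$. The sum of the two expectations in \eqref{EV} is at most
$\E A_*'G^\circ A_*\le\sigma_k^2+C\Delta$, by \eqref{GG}. The first of them is at least $s_k^2$, by
Jensen's inequality and $A^\circ(0)=1$. Hence
\[
\E V^2\le s_k^2+C(\sigma_k^2-s_k^2+\Delta).
\]
Since $s_k^2\le\sigma^2\le\sigma_k^2\le1$ and $\Delta\le1$, the theorem follows from \eqref{V}.
\end{proof}

\begin{cor}\label{cor}
Assume H.1 and $K_n\to\infty$. Then $\widehat X_{n+1}(K_n)-\widetilde X_{n+1}\to0$ in $L^2$ in each of
the following cases:
\begin{itemize}
\item H.2($p$) holds and $K_n=O((\log n)^{p+1})$;
\item H.3 holds and $K_n^4\log n=o(n)$.
\end{itemize}
\end{cor}

\begin{proof}
Both $\sigma_k^2$ and $s_k^2$ tend to $\sigma^2$. In the first case $\kappa_{K_n}=n^{o(1)}$ by
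Lemma \ref{l:kappa}, and in the second case $\kappa_{K_n}=O(1)$. In both, $\Delta\to0$.
\end{proof}

\paragraph{Remark}
The second case contains the $L^2$ convergence proved by \citet{godet}, with no condition on the
covariances or the coefficients and no loss due to the memory. Her asymptotic equivalent of the
error is a finer statement, which we do not recover.

\section{Divergence above the threshold}\label{s:div}

\begin{thm}\label{th2}
Let $1\le p<\infty$. Suppose that $K_n=O(n^{1-\delta})$ for some $\delta>0$, that
\[
\limsup_{n\to\infty}\frac{K_n}{(\log n)^{p+1}}=\infty,
\]
and that $K_nc_n=o(n)$. There is a process satisfying H.1 and H.2($p$), with $\mu_s=0$ and with $f$
continuous and positive except at $0$, such that along a subsequence
\[
\big|\widehat X_{n+1}(K_n)-\widetilde X_{n+1}\big|\xrightarrow{\ \PP\ }\infty
\qquad\text{and}\qquad\PP(\widehat k_n=K_n)\to1 .
\]
\end{thm}

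The mechanism is the behaviour of a Fourier series at a jump. We build an autoregression whose input
has a large, nearly constant level $\nu$. Its lagged values nearly span the waves $\sin(j\pi t/N)$
for the first odd integers $j$. Least squares absorbs the level with the sine series of a square
wave. This fits well inside the sample but vanishes at its end, so the forecast misses the whole
level.

The waves must be present in a process of bounded spectral density. For this we lower the density by
a power of $N$ on an arc of length of order $a$. The cost in $\|\log f\|_p^p$ is of order
$a(\log N)^p$, and a filter of order $k$ can exploit the dip when $ka\gg\log N$. The cost can thus be
made small when $k\gg(\log N)^{p+1}$.

\begin{lm}\label{l:step}
Let $K_n$ and $c_n$ be as in Theorem \ref{th2}. Let $f_0$ be the spectral density of a stationary
autoregression of finite order, and let $0<\eta<1$. For infinitely many $n$ there is a continuous,
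even, positive function $g$ such that
\begin{equation}\label{g}
g\le1+\eta,\qquad g\ge1-\eta\ \text{ on }\{|\lambda|\ge\eta\},\qquad g(0)\le\eta,\qquad
\|\log g\|_p\le\eta,
\end{equation}
and such that the Gaussian process with spectral measure $f_0g\,\dd\lambda/2\pi$ satisfies
\begin{equation}\label{bad}
\PP\big(|X_{n+1}-\widehat X_{n+1}(K_n)|>1/\eta,\ \widehat k_n=K_n\big)>1-\eta .
\end{equation}
\end{lm}

\begin{proof}
Write $f_0=\sigma_0^2/|\Phi_0|^2$, where $\Phi_0(z)=\prod_{j=1}^{k_0}(1-\zeta_jz)$ is real and
$0<|\zeta_j|<1$. Rescaling and decreasing $\eta$, we may take $\sigma_0=1$. Put $k=K_n$. After
decreasing $\delta$, we work along a subsequence on which $k\le N^{1-\delta}$ and
$k/(\log N)^{p+1}\to\infty$.

\paragraph{First step: the process}
Four constants will be fixed, in this order: $T\ge1$ large, $w\in(0,1/4)$ small, $v$ large, and an
even integer $m$ large. Then $N\to\infty$. Put
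\[
b=w^{1/4},\quad M=240(m+2),\quad L=k-k_0-m,\quad r=1-N^{-40},
\]
and $a=\max\{k^{-p/(p+1)},(\log N)^{-p-1}\}$. The growth condition on $k$ gives
\begin{equation}\label{a}
a^{1/p}\log N\to0,\qquad aL/\log N\to\infty .
\end{equation}
Let $U$ be the Taylor polynomial of degree $L-1$ at the origin of
\[
H(z)=\exp\Big(\frac{Ma\log N}{1+a-z}\Big)\frac{(1+b-z)^2}{(1+a-z)^{m+2}} .
\]
On $|z|\le1+a/2$, the function $\log H$ is analytic and $O(\log N)$. Cauchy's estimates give
$|U/H-1|\le N^{O(1)}e^{-aL/5}$ on $|z|\le1+a/4$. Applying them again to $\log U$ and using \eqref{a},
we obtain
\begin{equation}\label{U}
U/H=1+o(1),\qquad U'/U=O(a^{-1}\log N)=o(L)\qquad\text{uniformly on }|z|\le1+a/8 .
\end{equation}

Let $P(z)=U(z)+z^LU(1/z)$. Then
$P(e^{\ii\lambda})=U(e^{\ii\lambda})(1+e^{\ii\psi(\lambda)})$, where
$\psi(\lambda)=L\lambda-2\arg U(e^{\ii\lambda})$ is odd and $\psi'=L(1+o(1))$. Hence
\[
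P(z)=U(0)\prod_{j=1}^L(1-e^{\ii\theta_j}z).
\]
The angles $\theta_j\in(-\pi,\pi]$ are symmetric on the circle, their spacings are uniformly
equivalent to $2\pi/L$, and $\min|\theta_j|\sim\pi/L$. We move these points into the disc by setting
\[
z_j=\begin{cases}
\exp\big(-\frac TL\min(1,\theta_j^2/w^2)+\ii\theta_j\big)&\text{if }|\theta_j|>a,\\[2pt]
re^{\ii\theta_j'}&\text{if }|\theta_j|\le a,
\end{cases}
\]
where $\theta'_j$ is a nearest odd multiple of $\pi/N$ to $\theta_j$, chosen symmetrically. Let
$\Theta_0=\{j\pi/N: j\text{ odd},\ |j|<m\}$, and let $\Theta$ consist of $\Theta_0$ and the
$\theta'_j$. These points are distinct because $L=o(N)$. Finally, define
\[
Q(z)=\prod_{j=1}^L(1-z_jz),\qquad Q_0(z)=\prod_{\theta\in\Theta_0}(1-re^{\ii\theta}z),\qquad
g(\lambda)=\frac{1+v^2\Po_r(\lambda)}{|Q(e^{\ii\lambda})Q_0(e^{\ii\lambda})|^2}.
\]
By Lemma \ref{l:mod} of the appendix, we can fix $T$ and $w$ so that \eqref{g} holds for large $N$,
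whatever the values of $v$ and $m$.

The polynomial $\Psi=\Phi_0QQ_0$ is real, has degree $k$, and has no zero in the closed disc. The
process with density $f_0g$ solves
\[
\Psi(B)X_t=u_t,\qquad u_t=\e_t+\nu_t .
\]
Here $(\e_t)$ is standard Gaussian white noise, and $(\nu_t)$ is an independent Gaussian AR(1) process
with coefficient $r$ and variance $v^2$. We write $\nu=\nu_0$.

\paragraph{Second step: a regression on trigonometric functions}
Let $\mathcal Z$ be the list of the $\zeta_j$ and of the $z_j$ with $|\theta_j|>a$, and let
$\Phi(z)=\prod_{\zeta\in\mathcal Z}(1-\zeta z)$. Let $F(z)$ be a column vector whose entries have real
coefficients and form an $L^2$-orthonormal basis of $\{R/\Phi:\deg R<\deg\Phi\}$. Put
\[
y_t=F(B)\e_{t-1},\qquad\be=F(1),\qquad\be_\infty=\lim_{z\to\infty}zF(z).
\]
Lemma \ref{l:F} provides a constant $\beta\ge1$, depending only on $f_0$, $T$ and $w$, such that
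\begin{equation}\label{beta}
\|\be\|^2\le\beta,\qquad\|\be_\infty\|^2\le\beta .
\end{equation}
By partial fractions, each polynomial in \eqref{ls} can be written uniquely as
\begin{equation}\label{pf}
A(z)=\Psi(z)\Big(1-z\,\alpha'F(z)-z\sum_{\theta\in\Theta}\frac{\gamma_\theta}{1-re^{\ii\theta}z}\Big),
\qquad\alpha\text{ real},\quad\gamma_{-\theta}=\overline{\gamma_\theta}.
\end{equation}
So \eqref{ls} is the regression of $u_t$ on $F(B)u_{t-1}$ and on the real and imaginary parts of
$W_t^\theta=(1-re^{\ii\theta}B)^{-1}u_{t-1}$, $\theta\in\Theta$. Dividing $W^\theta_t$ by $W^\theta_0$
changes neither the residuals nor the forecast.

For $1\le t\le N+1$ we have
$|W_t^\theta-(re^{\ii\theta})^tW_0^\theta|\le\sum_{j=0}^N|u_j|=O_\PP(N)$. The variable $W_0^\theta$ is
Gaussian, and $\E|W_0^\theta|^2\ge N^{40}/2$. A union bound gives
$\min_\theta|W_0^\theta|\ge N^{18}$ with probability tending to one. Also
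$\|\nu_t-\nu\|_2\le v\sqrt{2|t|}N^{-20}$ for all $t$. Together with the bounds \eqref{coef} on the
Taylor coefficients of $F$, this shows that
\begin{equation}\label{ideal}
u_t\approx\e_t+\nu,\qquad F(B)u_{t-1}\approx y_t+\nu\be,\qquad
W_t^\theta/W_0^\theta\approx e^{\ii\theta t},
\end{equation}
with errors $O_\PP(N^{-17})$, uniformly in $1\le t\le N+1$ and $\theta\in\Theta$. We call the
regression formed from the right sides of \eqref{ideal} the ideal regression.

For a scalar or vector sequence $x$, put
\[
\langle x\rangle=\frac1N\sum_{t=1}^Nx_t,\qquad
\widehat x(\theta)=\frac1N\sum_{t=1}^Nx_te^{-\ii\theta t},\qquad
\check x_t=x_t-\sum_{\theta\in\Theta}\widehat x(\theta)e^{\ii\theta t}\quad(1\le t\le N+1).
\]
The exponentials whose frequencies are the odd multiples of $\pi/N$ in $(-\pi,\pi]$ form an
orthonormal basis on $\{1,\ldots,N\}$. Thus $\check x$ is the residual of $x$ after the trigonometric
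regressors are removed. Let $q$ be this residual for the constant sequence $1$. For such a frequency
$\theta=j\pi/N$,
\[
\widehat1(\theta)e^{\ii\theta(N+1)}=\frac2N\,\frac{e^{\ii\theta}}{1-e^{\ii\theta}} .
\]
This number has real part $-1/N$ and modulus at most $1/|j|$. Therefore
\begin{equation}\label{gibbs}
q_{N+1}=1+|\Theta|/N\to1,\qquad\chi:=\langle q^2\rangle\le1/m .
\end{equation}

Lemma \ref{l:F} also shows that $\langle yy'\rangle=\Id+o_\PP(1)$ in operator norm, and that
\begin{equation}\label{yhat}
\sum_{\theta\in\Theta}\E\|\widehat y(\theta)\|^2\to0,\qquad
\sup_{|\theta|\le a/2}\E\|\widehat y(\theta)\|^2=O\Big(\frac1{aN}\Big).
\end{equation}
Since $|\Theta|\le k$ and $\E\|\langle y\e\rangle\|^2\le k/N$, we deduce
\begin{equation}\label{S}
S:=\langle\check y\check y'\rangle=\Id+o_\PP(1),\quad
\langle\check y\check\e\rangle=o_\PP(1),\quad\langle\check\e^2\rangle=1+o_\PP(1),\quad
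\|\check y_{N+1}\|=O_\PP(\sqrt k).
\end{equation}
Next, $\langle yq\rangle=\widehat y(0)-\sum_{\Theta}\overline{\widehat1(\theta)}\,\widehat y(\theta)$.
For $|\theta|\le a/2$ we use $\sum|\widehat1(\theta)|=O(\log N)$. For the other frequencies we use
$\sum|\widehat1(\theta)|^2=O(1/(aN))$ and the Cauchy--Schwarz inequality. By \eqref{yhat},
$\E\|\langle yq\rangle\|^2=O((\log N)^2/(aN))$. Also $\E\langle\e q\rangle^2\le1/N$. Hence
\begin{equation}\label{yq}
\|\langle yq\rangle\|+|\langle\e q\rangle|=o_\PP(k^{-1/2}).
\end{equation}

\paragraph{Third step: the forecast error}
Once the trigonometric coefficients are optimised, the ideal residual is
$\check\e_t-\alpha'\check y_t+\nu(1-\alpha'\be)q_t$. At $t=N+1$ this is the ideal forecast error. The
mean squared residual is
\begin{equation}\label{rss}
\langle(\check\e-\alpha'\check y)^2\rangle+\chi\nu^2(1-\alpha'\be)^2
+2\nu(1-\alpha'\be)\big(\langle\e q\rangle-\alpha'\langle yq\rangle\big).
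\end{equation}
The matrix of its quadratic part is $\Id+\chi\nu^2\be\be'+o_\PP(1)$. This is the Schur complement of
the orthonormal trigonometric block in the Gram matrix of the ideal regressors. That Gram matrix and
its inverse therefore have norm $O_\PP(1)$. There are $k\le N$ regressors, and their vector at time
$N+1$ has norm $O_\PP(\sqrt k)$. So the errors in \eqref{ideal} change the Gram matrix, in operator
norm, and the forecast error by $o_\PP(1)$.

By \eqref{yq}, deleting the last term of \eqref{rss} moves the minimiser by $o_\PP(k^{-1/2})$. By
\eqref{S}, this again changes the forecast error by $o_\PP(1)$. Put
$\alpha_1=S^{-1}\langle\check y\check\e\rangle=o_\PP(1)$ and
$\widehat\beta=\be'S^{-1}\be\le\beta+o_\PP(1)$. The first two terms of \eqref{rss} are minimised by
\[
\alpha_0=\alpha_1+\chi\nu^2(1-\alpha_0'\be)S^{-1}\be,\qquad\text{where}\quad
1-\alpha_0'\be=\frac{1-\alpha_1'\be}{1+\chi\widehat\beta\nu^2}.
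\]
Substitution gives
\begin{equation}\label{err}
\widehat A(B)X_{N+1}=\frac{h_0+h_1\nu+h_2\nu^2}{1+\chi\widehat\beta\nu^2}+o_\PP(1),
\end{equation}
where $h_0,h_1,h_2$ depend only on $(\e_t)$. By \eqref{gibbs},
$h_1=q_{N+1}(1-\alpha_1'\be)=1+o_\PP(1)$.

We need no bound on $h_0$ or $h_2$. A nonzero polynomial $R$ of degree at most two in a Gaussian
variable satisfies $\PP(|R|\le x\|R\|_2)\le C\sqrt x$ \citep{cw}. Given $(\e_t)$, the numerator in
\eqref{err} has standard deviation at least $|h_1|v$. We fix $v$ so large that its modulus exceeds
$4/\eta$ with probability at least $1-\eta/3-o(1)$. We then fix $m$ so large that the event
\begin{equation}\label{m}
\nu^2/m\le1/(2\beta)
\end{equation}
has probability at least $1-\eta/3$. This is possible because $\beta$ does not depend on $m$. On this
event the denominator is at most $3/2+o_\PP(1)$. So \eqref{m} and
$|\widehat A(B)X_{N+1}|>1/\eta$ hold together with probability at least $1-2\eta/3-o(1)$.

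\paragraph{Fourth step: the selected order}
Taking $\alpha=0$ in \eqref{rss} gives $\widehat\sigma_n^2(k)\le1+1/(2\beta)+o_\PP(1)$ on the event
\eqref{m}. Now consider the polynomials \eqref{pf} with degree less than $k$ and mean squared
residual at most $2$. The following bounds are uniform over them.

The inverse Gram matrix is $O_\PP(1)$, so the vector with entries $\alpha$ and
$\gamma_\theta W_0^\theta$ has norm $O_\PP(1)$. Hence $\sum|\gamma_\theta|=o_\PP(1)$. As $\deg A<k$,
the ratio $A/\Psi$ vanishes at infinity, and \eqref{pf} gives $\alpha'\be_\infty=1+o_\PP(1)$. By
\eqref{beta}, $\|\alpha\|^2\ge1/\beta-o_\PP(1)$. By \eqref{ideal} and \eqref{S}--\eqref{rss}, the mean
squared residual is at least $1+\|\alpha\|^2-o_\PP(1)$. Since $1+1/\beta\le2$, we conclude that
\[
\min_{j<k}\widehat\sigma_n^2(j)\ge1+1/\beta-o_\PP(1).
\]
The penalties are at most $K_nc_n/n\to0$. So $\widehat k_n=k$ on the event \eqref{m}, outside a set of
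probability $o(1)$. This proves \eqref{bad}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
We construct continuous, even, positive densities $f^{(i)}$, starting from $f^{(0)}=1$. By the
Weierstrass and Fej\'er--Riesz theorems, $f^{(i-1)}$ is a uniform limit of autoregressive densities.
Take one of these as $f_0$, apply Lemma \ref{l:step} with some $\eta_i\le2^{-i}$ and $n_i>n_{i-1}$,
and set $f^{(i)}=f_0g$.

A nondegenerate Gaussian law depends continuously, in total variation, on its covariance matrix. So
there is $\delta_i\in(0,1)$ such that \eqref{bad} holds at $(n_i,\eta_i)$ for every spectral density
within $\delta_i$ of $f^{(i)}$ in $L^1$. Put $\delta_0=1$. By \eqref{g}, taking $f_0$ close enough to
$f^{(i-1)}$ and then $\eta_i$ small enough ensures that
\begin{gather*}
\|f^{(i)}-f^{(i-1)}\|_1\le2^{-i}\min_{j<i}\delta_j,\qquad f^{(i)}(0)\le2^{-i},\qquad
\|f^{(i)}-f^{(i-1)}\|_\infty\le f^{(i-1)}(0)+2^{-i},\\
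\big\|\log(f^{(i)}/f^{(i-1)})\big\|_p\le2^{-i},\qquad
\big|\log(f^{(i)}/f^{(i-1)})\big|\le2^{-i}\ \text{ on }\{|\lambda|\ge2^{-i}\}.
\end{gather*}
The $f^{(i)}$ converge uniformly to a continuous even function $f$, positive except at $0$, with
$\log f\in L^p$. Moreover $\|f-f^{(i)}\|_1\le\delta_i$ for all $i$. The Gaussian process with density
$f$ thus satisfies \eqref{bad} at every $(n_i,\eta_i)$. The law of $X_{n+1}-\widetilde X_{n+1}$ does
not depend on $n$, and the theorem follows.
\end{proof}

We can now state the characterisation. The case $p=1$ is that of all processes satisfying H.1.

\begin{thm}\label{th3}
Let $1\le p<\infty$, and let $K_n=O(n^{1-\delta})$ for some $\delta>0$. The following are equivalent:
\begin{itemize}
\item[(i)] $\widehat X_{n+1}(K_n)-\widetilde X_{n+1}\to0$ in $L^2$ for every process satisfying H.1 and
H.2($p$);
\item[(ii)] the same convergence holds in probability for every such process;
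\item[(iii)] $K_n\to\infty$ and $K_n=O((\log n)^{p+1})$.
\end{itemize}
\end{thm}

\begin{proof}
By Corollary \ref{cor}, (iii) implies (i), and (i) clearly implies (ii). Assume (ii).
Theorem \ref{th2} gives $K_n=O((\log n)^{p+1})$. Suppose that $K_n$ equals a fixed $k$ along a
subsequence, and take $X_t=\e_t+\e_{t-1}/2$. By the ergodic theorem, the estimated coefficients
converge to the theoretical ones of order $k$. Along the subsequence, the difference in (ii) then
tends in law to $\mathcal N(0,\sigma_k^2-\sigma^2)$. This variance is positive, which contradicts (ii).
\end{proof}

\paragraph{Remark 1}
The bound on $\|\be\|^2$ in \eqref{beta} is what stops least squares from removing the level in the
ordinary way. For $k$ lags of white noise, the corresponding quantity equals $k$. Keeping it bounded
amounts to making one orthogonal polynomial carry a fixed share of the Christoffel--Darboux sum at a
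point. The same phenomenon underlies the solution of Steklov's problem by \citet{adt}, which
suggested this part of our construction.

\paragraph{Remark 2}
The process in Theorem \ref{th2} depends on the sequence $(K_n)$, and divergence is proved only along
a subsequence. Orders of size $n^{1-o(1)}$ are not covered. We do not claim that the condition
$K_n^4\log n=o(n)$ is sharp under H.3.

\section{Appendix}

\subsection{A preliminary lemma}

The following fact is standard. We include a short proof.

\begin{lm}\label{l:wn}
Let $(\e_t)$ be standard Gaussian white noise, and let $J=O(N^{1-\gamma})$ with $\gamma>0$. The matrix
$(N^{-1}\sum_{t=1}^N\e_{t-i}\e_{t-j})_{1\le i,j\le J}$ equals $\Id+o_\PP(1)$ in operator norm.
\end{lm}

\begin{proof}
Let $\e^*$ be the $N$-periodic sequence equal to $\e$ on $\{0,\ldots,N-1\}$, and let
$\rho(h)=N^{-1}\sum_{t=1}^N\e^*_t\e^*_{t+h}$. Put
\[
T_1(\lambda)=\frac1{\sqrt N}\sum_{-J<j<0}(\e_j-\e_{N+j})e^{\ii j\lambda},\qquad
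T_2(\lambda)=\sum_{|h|<J}\rho(h)e^{\ii h\lambda}-1 .
\]
The $N\times J$ matrices $N^{-1/2}(\e_{t-j})$ and $N^{-1/2}(\e^*_{t-j})$ differ in norm by at most
$\sup|T_1|$. The Gram matrix of the second is $(\rho(i-j))$, which is within $\sup|T_2|$ of the
identity. The $\rho(h)$, $0\le h<J$, are uncorrelated and have variance at most $2/N$. So
$\E|T_i(\lambda)|^q=O((J/N)^{q/2})$ uniformly in $\lambda$, for each fixed $q\ge2$. Nikolskii's
inequality $\sup|T_i|\le CJ^{1/q}(\int|T_i|^q)^{1/q}$, with $q>2/\gamma$, completes the proof.
\end{proof}

\subsection{Estimates for the proof of Lemma \ref{l:step}}

We keep the notation of that proof.

\begin{lm}\label{l:mod}
If $T$ is large enough and then $w$ is small enough, \eqref{g} holds for any fixed $v,m$ and all
large $N$.
\end{lm}

\begin{proof}
Let $z=e^{\ii\lambda}$, and let $j_*$ minimise $|1-e^{\ii\theta_j}z|$. By \eqref{a},
$U(0)\to(1+b)^2$. The formula $P=U(1+e^{\ii\psi})$ gives
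\[
cL|U(z)|\le\prod_{j\ne j_*}|1-e^{\ii\theta_j}z|\le CL|U(z)| .
\]
The $l$-th smallest factor of this product is at least $cl/L$. Replacing $\theta_j$ by $\theta_j'$ for
$|\theta_j|\le a$ therefore multiplies it by $\exp(O(N^{-1}L\log L))=1+o(1)$. For the radial
displacement we use $e^{-T/L}\le|z_j|<1$ and
\[
\rho|1-u|^2\le|1-\rho u|^2\le|1-u|^2+(1-\rho)^2\qquad(|u|=1,\ 0<\rho<1).
\]
The remaining factor satisfies $1-|z_{j_*}|\le|1-z_{j_*}z|\le CT/L$. Since
$\prod_{l\ge1}(1+CT^2/l^2)\le e^{CT}$, we obtain from \eqref{U} that
\begin{equation}\label{Q1}
ce^{-T}L(1-|z_{j_*}|)\,|H(z)|\le|Q(z)|\le e^{CT}|H(z)| .
\end{equation}
Put $\omega(\lambda)=\operatorname{Re}\frac a{1+a-z}$. Then $a^2/|1+a-z|^2\le\omega\le1$,
$\int\omega\le a$, and
\begin{equation}\label{HQ}
|H(z)Q_0(z)|=N^{M\omega(\lambda)}\Big|\frac{1+b-z}{1+a-z}\Big|^2\frac{|Q_0(z)|}{|1+a-z|^m}.
\end{equation}
We also have $|1+a-z|^2=a^2+(1+a)|1-z|^2$. The last ratio in \eqref{HQ} is at most $1+o(1)$
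everywhere. For $|\lambda|\ge2a$ we have $|Q_0(z)|\sim|1-z|^m$, so that ratio is at least
$(1-o(1))e^{-m\omega}$. On the same set, $\Po_r=o(1)$. We distinguish three regions.

\emph{The region $|\lambda|\le2a$.} Here $\omega\ge1/6$, $|Q_0|\ge N^{-40m}$ and
$1-|z_{j_*}|\ge N^{-40}$. By \eqref{Q1} and the choice of $M$, $|QQ_0|\ge ce^{-T}N^{40}$. As
$\Po_r\le2N^{40}$, the function $g$ tends to zero uniformly in this region.

\emph{The region $2a\le|\lambda|\le\sqrt w$.} Here $|\theta_{j_*}|>|\lambda|/2$, so
$L(1-|z_{j_*}|)\ge c\min(1,\lambda^2/w^2)$. By \eqref{HQ}, $|HQ_0|\ge cb^2/\lambda^2$. Hence
$|QQ_0|\ge ce^{-T}b^2/w=ce^{-T}w^{-1/2}$, and $g\le1$ if $w$ is small enough in terms of $T$.

On these two regions, the upper bound in \eqref{Q1} and \eqref{HQ} give
\[
0\le-\log g\le CT+4\log(C/|\lambda|)+2M\omega\log N .
\]
The last term has $L^p$ norm at most $2Ma^{1/p}\log N\to0$. The $L^p$ norm of the other two over
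$|\lambda|\le\sqrt w$ tends to zero with $w$, for fixed $T$.

\emph{The region $|\lambda|\ge\sqrt w$.} Let $\rho=e^{-T/L}$. The products $Q(z)$ and $P(\rho z)/U(0)$
differ only in the factors with $|\theta_j|\le w$. There are at most $CLw$ of these, and the ratio of
corresponding factors is within $CT/(L\sqrt w)$ of $1$. Moreover
\[
P(\rho z)=U(\rho z)+e^{-T}z^LU(\bar z/\rho),
\]
and by \eqref{U} both values of $U$ have modulus $(1+o(1))|H(z)|$. In this region
$\omega\log N=O(a\log N)\to0$. So \eqref{HQ} gives
\[
\big|\log g+2\log R_b\big|\le C(e^{-T}+T\sqrt w)+o(1),\qquad
R_b=\frac1{1+b}+\frac{b^2}{(1+b)^2|1-z|^2}.
\]
We have $R_b\ge1/(1+b)$. As $w\to0$, $\log R_b$ tends to zero in $L^p$, and uniformly on
$|\lambda|\ge\eta$. Taking $T$ large and then $w$ small yields all four assertions of \eqref{g}.
\end{proof}

\begin{lm}\label{l:F}
For large $N$, \eqref{beta} holds with a constant $\beta$ depending only on $f_0,T,w$. If
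$F(z)=\sum_{j\ge0}F_jz^j$ and $J=\lceil N^{1-\delta/2}\rceil$, then
\begin{equation}\label{coef}
\sum_{j<J}\|F_j\|\le N,\qquad\sum_{j\ge J}\|F_j\|=O(N^{-20}).
\end{equation}
Moreover $\langle yy'\rangle=\Id+o_\PP(1)$ in operator norm, and \eqref{yhat} holds.
\end{lm}

\begin{proof}
The quantity $\|F(z)\|^2$ does not depend on the orthonormal basis, real or complex. Enumerate
$\mathcal Z$ as $(\zeta^{(l)})$ and use the Takenaka--Malmquist basis
\[
\frac{(1-|\zeta^{(l)}|^2)^{1/2}}{1-\zeta^{(l)}z}\prod_{i<l}\frac{z-\overline{\zeta^{(i)}}}{1-\zeta^{(i)}z}.
\]
The sum of squared moduli telescopes. With $\pi_\zeta(z)=(1-|\zeta|^2)/|1-\zeta z|^2$, we get
\begin{equation}\label{CD}
\|F(z)\|^2=\frac{\prod_{\mathcal Z}\big(1+(|z|^2-1)\pi_\zeta(z)\big)-1}{|z|^2-1}\quad(|z|\ne1),\qquad
\|F(z)\|^2=\sum_{\mathcal Z}\pi_\zeta(z)\quad(|z|=1).
\end{equation}
For $|\theta_j|>a$ we have $1-|z_j|^2\le2T\theta_j^2/(Lw^2)$ and $|1-z_j|\ge c|\theta_j|$. Hence
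\[
\|\be\|^2\le\sum_{j\le k_0}\pi_{\zeta_j}(1)+\frac{CT}{w^2},\qquad
\|\be_\infty\|^2=\prod_{\mathcal Z}|\zeta|^{-2}-1\le e^{2T}\prod_{j\le k_0}|\zeta_j|^{-2}.
\]
This proves \eqref{beta}.

Let $\tau=L/a^2$.For large $N$, all $\zeta\in\mathcal Z$ satisfy $1-|\zeta|\ge1/(2\tau)$. On the unit circle, the term
of \eqref{CD} from the nearest $z_j$ is thus $O(\tau)$, and the term from the $l$-th nearest is
$O(L/l^2)$ for $l\ge2$. So $\sum\pi_\zeta=O(\tau)$ there. With $R=1+1/(4\tau)$ and $|z|=1$ we have
$\pi_\zeta(Rz)\le4\pi_\zeta(z)$, and \eqref{CD} gives $\|F(Rz)\|^2=O(\tau)$. Consequently
$\|F_j\|=O(\sqrt\tau R^{-j})$. Since $J/\tau\ge N^{\delta/3}$ for large $N$, the second bound in
\eqref{coef} follows. The first follows from $\sum\|F_j\|^2\le k$ and the Cauchy--Schwarz inequality.

By \eqref{coef}, $y_t=\sum_{j<J}F_j\e_{t-1-j}$ up to an error $O(N^{-20})$ in $L^2$, and
$\sum_{j<J}F_jF_j'=\Id+o(1)$. Lemma \ref{l:wn} now gives $\langle yy'\rangle=\Id+o_\PP(1)$.

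Finally, $\E\|\widehat y(\theta)\|^2=\int|D_N(\lambda-\theta)|^2\|F(e^{\ii\lambda})\|^2$. We have
$N|D_N|^2\le C\Po_{1-1/N}$, and $\Po_\rho*\Po_{\rho'}=\Po_{\rho\rho'}$. Since $1-|z_j|+1/N=O(1/L)$,
formula \eqref{CD} gives, uniformly in $\theta\in\Theta\cup[-a/2,a/2]$,
\[
N\,\E\|\widehat y(\theta)\|^2=O\Big(1+\frac1L\sum_{|\theta_j|>a}\frac1{(\theta-\theta_j)^2}\Big).
\]
For $|\theta|\le a/2$, which includes $\Theta_0$, the right side is $O(1/a)$. If $\theta=\theta_i'$ and
$\theta_i$ is the $l$-th point from the nearer end of $[-a,a]$, it is $O(L/l)$. Therefore
\[
\sum_{\theta\in\Theta}\E\|\widehat y(\theta)\|^2=O\Big(\frac{L\log L+1/a}N\Big)\to0,
\]
which completes the proof of \eqref{yhat}.
\end{proof}

\end{document}
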